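\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Mean non-central sections]{Sharp bounds on mean non-central sections of high-dimensional isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an isotropic convex body $K\subseteq\R^d$ we study the mean of $L_K\vol_{d-1}(K\cap H)$ over hyperplanes $H$ at distance $tL_K$ from the origin. Let $t_\pm=\sqrt{3\pm\sqrt6}$. If $d$ is large and $t\in[0,\sqrt{d+2})$ is at least $C/\sqrt d$ away from $t_\pm$, then the Euclidean ball is the unique minimizer for $t\notin[t_-,t_+]$ and the unique maximizer for $t\in[t_-,t_+]$. The order of this margin cannot be improved. We also construct symmetric bodies showing that the same thresholds decide whether the ball minimizes the largest such section and whether it maximizes the smallest one.
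\end{abstract}

\maketitle

\section{Introduction}

A convex body $K\subseteq\R^d$, not necessarily symmetric, is called isotropic if it has volume $1$, barycenter at the origin and covariance matrix $L_K^2I$. For a unit vector $\theta$ and $t\geq0$ we measure its sections by
\[
f_{K,\theta}(t)=L_K\vol_{d-1}\big(K\cap\{x:\ x\cdot\theta=tL_K\}\big).
\]
Melbourne, Tkocz and Wyczesany \cite{MTW26} found the best lower bound on $f_{K,\theta}(\sqrt3)$ valid for all dimensions, all symmetric $K$ and all $\theta$. Jakimiuk, Murawski and Nayar \cite{JMN26} did this for every $t\in[0,\sqrt3]$. Their bound is $\frac1{2\sqrt3}$ up to $t\approx0.632$, where the cube is extremal, and $\frac1{\sqrt2}e^{-\sqrt2t}$ from $t=\frac1{\sqrt2}$ on, where double cones are asymptotically extremal. In between it comes from truncated exponential densities. Beyond $\sqrt3$ a section can be empty.

These bounds describe the worst direction of the worst body. We ask how far they can be improved if one may choose the direction, or if one may choose the body. Both questions lead to the mean section
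\[
\bar f_K(t)=\int_{S^{d-1}}f_{K,\theta}(t)\dd\sigma(\theta),
\]
where $\sigma$ is the uniform probability measure. Let $B$ be the Euclidean unit ball and $v_d$ its volume. If $K$ is a ball, then $f_{K,\theta}(t)$ equals
\[
b_d(t)=\frac{v_{d-1}}{v_d\sqrt{d+2}}\Big(1-\frac{t^2}{d+2}\Big)_+^{\frac{d-1}2}.
\]
We write $\varphi$ for the standard Gaussian density. The positive zeros of its fourth derivative $\varphi^{(4)}(t)=(t^4-6t^2+3)\varphi(t)$ are
\[
t_-=\sqrt{3-\sqrt6}\approx0.742,\qquad t_+=\sqrt{3+\sqrt6}\approx2.334.
\]
The letters $c,C,d_0$ stand for positive universal constants, whose values may change from line to line. Our main result is the following exact comparison with the ball.

\begin{theorem}\label{thm:main}
Let $d\geq d_0$ and let $K\subseteq\R^d$ be an isotropic convex body which is not a ball.
\begin{enumerate}[(a)]
\item If $0\leq t\leq t_--\frac C{\sqrt d}$ or $t_++\frac C{\sqrt d}\leq t<\sqrt{d+2}$, then
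\[
\bar f_K(t)>b_d(t).
\]
\item If $t_-+\frac C{\sqrt d}\leq t\leq t_+-\frac C{\sqrt d}$, then
\[
\bar f_K(t)<b_d(t).
\]
For $\sqrt{1+2/d}\leq t\leq\sqrt3$ this holds in every dimension $d\geq2$.
\item If $t_-\leq t\leq t_+$, then
\[
\bar f_K(t)\geq b_d(t)-\frac{|\varphi^{(4)}(t)|}{2d}-\frac C{d^{3/2}},
\]
and the regular simplex gives equality up to $O(d^{-3/2})$.
\end{enumerate}
\end{theorem}

In the range of point (a) every isotropic body thus has a section at least as large as that of the ball. One could hope to keep this conclusion between $t_-$ and $t_+$ by choosing the direction more carefully than at random. The next theorem rules this out. It also shows that the margin $C/\sqrt d$ cannot be replaced by $o(1/\sqrt d)$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item For $d\geq d_0$ there are symmetric isotropic convex bodies $K_d\subseteq\R^d$ and numbers $\kappa_d\in[c,\frac12]$ such that for every $T>0$, as $d\to\infty$,
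\[
f_{K_d,\theta}(t)=b_d(t)+\frac{\kappa_d}d\varphi^{(4)}(t)+O_T(d^{-3/2}),
\]
uniformly in $\theta\in S^{d-1}$ and $t\in[0,T]$.
\item Let $d\geq d_0$ and let $t=t_--\frac c{\sqrt d}$ or $t=t_+-\frac c{\sqrt d}$. There are symmetric isotropic convex bodies $K,K'\subseteq\R^d$ with $\bar f_K(t)<b_d(t)<\bar f_{K'}(t)$.
\end{enumerate}
\end{theorem}

We can now answer the two questions. Put
\[
\alpha_d(t)=\inf_K\sup_\theta f_{K,\theta}(t),\qquad \alpha_d^*(t)=\sup_K\inf_\theta f_{K,\theta}(t),
\]
where $K$ runs either over all isotropic convex bodies in $\R^d$ or over the symmetric ones.

\begin{corollary}\label{cor:minimax}
Fix $t\geq0$ with $t\neq t_\pm$, and let $d$ be large enough, depending on $t$.
\begin{enumerate}[(a)]
\item If $t\notin[t_-,t_+]$, then $\alpha_d(t)=b_d(t)$ and $\frac cd\varphi^{(4)}(t)\leq\alpha^*_d(t)-b_d(t)\leq\frac1d\varphi^{(4)}(t)$.
\item If $t\in(t_-,t_+)$, then $\alpha^*_d(t)=b_d(t)$ and $\frac cd|\varphi^{(4)}(t)|\leq b_d(t)-\alpha_d(t)\leq\frac1d|\varphi^{(4)}(t)|$.
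\end{enumerate}
In both identities the ball is the only extremal body.
\end{corollary}

For caps there is a single threshold, the endpoint $\sqrt3$ of the range in \cite{JMN26}.

\begin{corollary}\label{cor:caps}
Let $d\geq d_0$. Among isotropic convex bodies in $\R^d$, the quantity
\[
V_K(t)=\int_{S^{d-1}}\vol_d\{x\in K:\ x\cdot\theta\geq tL_K\}\dd\sigma(\theta)
\]
is uniquely minimized by the ball if $\sqrt3+\frac C{\sqrt d}\leq t<\sqrt{d+2}$, and uniquely maximized by the ball if $0<t\leq\sqrt3-\frac C{\sqrt d}$.
\end{corollary}

The function $\bar f_K$ is familiar from the central limit problem for convex bodies. Brehm and Voigt \cite{BV00} expressed it through the distribution of the Euclidean norm. Its closeness to the Gaussian or spherical marginal is studied in \cite{ABP03,BK03,S07,EK08,BCG23}, and in particular it is known that $\bar f_K(t)\to\varphi(t)$ as $d\to\infty$. Lower bounds of Gaussian type for caps in suitable directions, with unspecified constants in the exponent, are the subject of \cite{P10,P12,K17}. Estimates of these kinds do not identify an extremal body, since their errors do not vanish for the ball. We need an error term which is small compared with the deviation of $K$ from the ball, however small that deviation is.

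To describe it, let $X$ be uniform on $K/L_K$, let $\rho$ be the radial function of this body, and set
\[
u=\frac X{|X|},\qquad R=\rho(u),\qquad U=\frac{|X|}R,\qquad W=\frac{R^2}{d+2}.
\]
In polar coordinates one sees that $U$ and $u$ are independent, that $U^d$ is uniform on $[0,1]$, and that the law of $u$ is proportional to $\rho^d\dd\sigma$. Hence $\E|X|^k=\frac d{d+k}\E R^k$, which gives
\[
\E W=1,\qquad \var W=\frac{(d+4)\var|X|^2-4d}{d(d+2)^2}.
\]
Clearly $\var W=0$ only for the ball. Chen and Klartag \cite[Corollary 1.3]{CK26} proved that $\var|X|^2\leq\frac{4d(d+1)^2}{(d+3)(d+4)}$, with equality for the regular simplex. In our notation,
\begin{equation}\label{eq:CK}
\var W\leq\frac{4(d-1)}{(d+2)(d+3)}\leq\frac4d.
\end{equation}
For bounded $t$ our results rest on the following statement about $W$.

\begin{theorem}\label{thm:W}
Let $K\subseteq\R^d$ be an isotropic convex body.
\begin{enumerate}[(a)]
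\item If $d\geq d_0$, then $\E(W-1)^4\leq\frac Cd\var W$.
\item If $t\in[0,T]$ and $d$ is large enough, depending only on $T$, then
\[
\bar f_K(t)=b_d(t)+\frac{\varphi^{(4)}(t)}8\var W+\frac{\varphi^{(6)}(t)}{48}\E(W-1)^3+O_T\Big(\frac{\var W}d\Big).
\]
\end{enumerate}
\end{theorem}

By the Cauchy--Schwarz inequality, point (a) gives $\E|W-1|^3\leq Cd^{-1/2}\var W$. Thus, under the assumptions of point (b),
\begin{equation}\label{eq:expansion}
\bar f_K(t)-b_d(t)=\Big(\frac18\varphi^{(4)}(t)+O_T(d^{-1/2})\Big)\var W.
\end{equation}

\begin{remark}
We use the recent solution of the Kannan--Lov\'asz--Simonovits conjecture, see \cite{BKL26,BK26}. With Klartag's earlier bound \cite{K23} in its place, the same proof gives points (a) and (b) of Theorem \ref{thm:main} with the margin $C\sqrt{\log d/d}$.
\end{remark}

Section \ref{sec:sharp} contains the examples, and deduces Theorem \ref{thm:sharp} from Theorem \ref{thm:W}. In Section \ref{sec:reduction} we express $\bar f_K$ through $W$ and prove the key estimate on the tails of $R$. Theorem \ref{thm:W}, Theorem \ref{thm:main} and the corollaries are then proved in this order.

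\section{Examples}\label{sec:sharp}

\subsection*{Bodies with almost equal sections}
In view of \eqref{eq:expansion}, we need a body with $\var W\geq c/d$ whose sections depend on the direction much less than $1/d$. We build it from the Hamiltonian of the spherical $p$-spin model \cite{CS92} at high temperature.

Fix $p=80$. For $J\in(\R^d)^{\otimes p}$ let
\[
P_J(u)=J\cdot u^{\otimes p},\qquad \|J\|=\max_{u_1,\ldots,u_p\in S^{d-1}}J\cdot(u_1\otimes\dots\otimes u_p).
\]
We take $J$ with independent standard Gaussian entries and write $\E_J$ for the expectation in $J$. Restricting each $u_i$ to a $\frac1{2p}$-net of size at most $(4p+1)^d$ changes the maximum by at most a factor of $2$, so $\E_J\|J\|\leq C\sqrt d$. By Gaussian concentration, $\E_J\|J\|^4\leq Cd^2$, and for a universal $M$ the convex set
\[
\mathcal G=\{J:\ \|J\|\leq M\sqrt d\}
\]
has probability at least $1-e^{-d}$.

For $\beta>0$ let $A_J$ be the symmetric star body with radial function
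\[
\rho_J(u)=\exp\big(\beta P_J(u)/\sqrt d\big).
\]
Thus $A_J=\{N_J\leq1\}$, where $N_J(x)=|x|^2\rho_J(x/|x|)^{-2}$. On the unit sphere, the function $x\mapsto P_J(x/|x|)$, its gradient and the operator norm of its Hessian are bounded by $C\|J\|$. Since $\nabla^2N_J$ is $0$-homogeneous, we can fix a small universal $\beta>0$ so that for all $J\in\mathcal G$,
\begin{equation}\label{eq:convex}
\tfrac12\leq\rho_J\leq2,\qquad \nabla^2N_J\geq I\quad\text{on }\R^d\setminus\{0\}.
\end{equation}
For such $J$ the function $N_J(x)-|x|^2/2$ is convex and $A_J$ is a convex body.

Let $X_J$ be uniform on $A_J$. The law of its direction is proportional to $e^{\beta\sqrt dP_J}\dd\sigma$. We denote by $\langle\cdot\rangle$ the average over independent $u,u'$ with this law, and put
\[
\omega(J)=\langle(u\cdot u')^p\rangle\in[0,1],\qquad \nu(J)=\langle P_J^2\rangle-\langle P_J\rangle^2.
\]

\begin{lemma}\label{lem:overlap}
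For $J\in\mathcal G$ we have $\omega(J)\leq Cd^{-p/2}$. Moreover, $\E_J\nu\to1$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Let $J\in\mathcal G$ and let $Y$ have density proportional to $e^{-N_J}$. By \eqref{eq:convex} this is the standard Gaussian density times an even log-concave function. The Brascamp--Lieb moment inequality \cite[Theorem 5.1]{BL76} says that in this case $\E(Y\cdot\theta)^p$ is at most the $p$-th moment of a standard Gaussian variable, for every unit vector $\theta$. In polar coordinates $Y=\sqrt\Gamma\rho_J(u)u$, where $u$ is as above and $\Gamma$ is an independent Gamma variable with mean $d/2$. Therefore
\[
(d/2)^{p/2}\,2^{-p}\langle(u\cdot\theta)^p\rangle\leq\E(Y\cdot\theta)^p\leq C.
\]
Averaging over $\theta=u'$ proves the first claim.

Gaussian integration by parts in each entry of $J$ gives the standard spin glass identity
\[
\E_J\langle P_J\rangle=\beta\sqrt d\,(1-\E_J\omega),
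\]
valid for every $\beta$. Since $\partial_\beta\langle P_J\rangle=\sqrt d\,\nu$, differentiation yields
\[
\E_J\nu=1-\E_J\omega-\beta\,\E_J\partial_\beta\omega.
\]
As $p$ is even,
\[
|\partial_\beta\omega|=\sqrt d\,\big|\big\langle(u\cdot u')^p\big(P_J(u)+P_J(u')-2\langle P_J\rangle\big)\big\rangle\big|\leq4\sqrt d\,\|J\|\,\omega.
\]
Hence $\E_J\omega$ and $\E_J\partial_\beta\omega$ tend to $0$. Indeed, on $\mathcal G$ we use the first claim, and the complement of $\mathcal G$ contributes an exponentially small amount by the Cauchy--Schwarz inequality.
\end{proof}

For $\theta\in S^{d-1}$ and $|s|\leq2$ let $\Phi_{\theta,s}(J)=\E(X_J\cdot\theta-s)_+$, with $J$ fixed.

\begin{lemma}\label{lem:choice}
For $d\geq d_0$ there is $J\in\mathcal G$ such that $\nu(J)\geq\frac12$ and
\begin{equation}\label{eq:equal}
|\Phi_{\theta,s}(J)-\Phi_{\theta',s}(J)|\leq Cd^{-18}\qquad\text{for all }\theta,\theta'\in S^{d-1},\ |s|\leq2.
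\end{equation}
\end{lemma}

\begin{proof}
For a continuous function $\phi$ we have
\[
\E\phi(X_J)=\frac{d\int\int_0^{\rho_J(u)}\phi(ru)r^{d-1}\dd r\dd\sigma(u)}{\int\rho_J^d\dd\sigma}.
\]
Differentiating in $J$ gives
\[
\nabla_J\E\phi(X_J)=\beta\sqrt d\,\big\langle\big(\phi(\rho_J(u)u)-\E\phi(X_J)\big)u^{\otimes p}\big\rangle.
\]
The function $\phi(x)=(x\cdot\theta-s)_+$ takes values in $[0,4]$ on $2B$, and $u^{\otimes p}\cdot u'^{\otimes p}=(u\cdot u')^p\geq0$. Thus on $\mathcal G$,
\[
|\nabla_J\Phi_{\theta,s}|^2\leq16\beta^2d\,\omega(J)\leq Cd^{-39}.
\]
Since $\mathcal G$ is convex, $\Phi_{\theta,s}$ is Lipschitz on $\mathcal G$ in the Euclidean norm, with constant $\Lambda=Cd^{-39/2}$. Extend it to all $J$ by
\[
\tilde\Phi_{\theta,s}(J)=\inf_{J'\in\mathcal G}\big(\Phi_{\theta,s}(J')+\Lambda|J-J'|\big).
\]
The construction commutes with rotations of $\R^d$, so $\E_J\tilde\Phi_{\theta,s}$ does not depend on $\theta$. By Gaussian concentration, $\tilde\Phi_{\theta,s}$ differs from this mean by more than $d^{-18}$ with probability at most $2e^{-cd^3}$.

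We take a union bound over the product of $d^{-18}$-nets in $S^{d-1}$ and $[-2,2]$, which has at most $e^{Cd\log d}$ points. For $J\in\mathcal G$ the quantity $\Phi_{\theta,s}(J)$ is $2$-Lipschitz in $\theta$ and $1$-Lipschitz in $s$. So with probability at least $1-2e^{-d}$ we have both $J\in\mathcal G$ and \eqref{eq:equal}. Since $\nu\leq\|J\|^2$, the remaining event contributes $o(1)$ to $\E_J\nu$. Lemma \ref{lem:overlap} now gives the required $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Take $J$ from Lemma \ref{lem:choice}. Let $\Sigma$ be the covariance matrix of $X_J$, and let $K_d$ be the dilate of $\Sigma^{-1/2}A_J$ of volume $1$. Denote the density and the variance of $X_J\cdot\theta$ by $\psi_\theta$ and $\lambda_\theta^2$. Up to a reparametrization of the directions, the functions $f_{K_d,\theta}$ are the functions $t\mapsto\lambda_\theta\psi_\theta(t\lambda_\theta)$.

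The mean of $\lambda_\theta^2$ over the sphere is $\lambda^2=\langle\rho_J^2\rangle/(d+2)$, which is of order $1/d$. By symmetry $\lambda_\theta^2=4\int_0^2\Phi_{\theta,s}\dd s$, so \eqref{eq:equal} gives
\begin{equation}\label{eq:cov}
\lambda_\theta=\lambda\big(1+O(d^{-17})\big)\qquad\text{for all }\theta.
\end{equation}

By the Brunn--Minkowski inequality and \eqref{eq:convex}, the function $\psi_\theta^{1/(d-1)}$ is even and concave on $[-\frac12,\frac12]$. Hence $\psi_\theta(s)\geq\psi_\theta(0)(1-2|s|)^{d-1}$ there, and integration gives $\psi_\theta\leq\psi_\theta(0)\leq d$. Concavity also gives $|\psi_\theta'|\leq4d\psi_\theta\leq4d^2$ almost everywhere on $[-\frac14,\frac14]$. The second difference
\[
\eta^{-2}(\Phi_{\theta,s+\eta}-2\Phi_{\theta,s}+\Phi_{\theta,s-\eta})
\]
is a weighted average of $\psi_\theta$ over $[s-\eta,s+\eta]$. Taking $\eta=d^{-6}$ and using \eqref{eq:equal}, we get
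\[
|\psi_\theta(s)-\psi_{\theta'}(s)|\leq Cd^{-4}\qquad\text{for }|s|\leq\tfrac15.
\]
For large $d$ we have $T\lambda_\theta\leq\frac15$. Together with \eqref{eq:cov} and the bounds on $\psi_\theta$ and $\psi_\theta'$, this shows that
\begin{equation}\label{eq:allmean}
f_{K_d,\theta}(t)=\bar f_{K_d}(t)+O_T(d^{-4})\qquad\text{for all }\theta\in S^{d-1},\ t\in[0,T].
\end{equation}

Finally, the variable $W$ associated with $K_d$ is
\[
W=\frac{|\Sigma^{-1/2}\rho_J(u)u|^2}{d+2}=\frac{\rho_J(u)^2}{\langle\rho_J^2\rangle}+O(d^{-17}),
\]
by \eqref{eq:cov}. As a function of $P_J$, the quantity $\rho_J^2$ has derivative at least $\beta/(2\sqrt d)$ on the range of $P_J$. Since $\nu(J)\geq\frac12$ and $\langle\rho_J^2\rangle\leq4$, we obtain $\var W\geq c/d$. Put $\kappa_d=\frac d8\var W$. The assertion follows from \eqref{eq:CK}, \eqref{eq:expansion} and \eqref{eq:allmean}.
\end{proof}

\subsection*{The cube and the truncated cube}
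Close to $t_\pm$ the third moment of $W$ competes with its variance.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $Q=[-\sqrt3,\sqrt3]^d$ and $Q'=Q\cap\sqrt dB$. Both bodies have the symmetries of the cube, so their dilates of volume $1$ are isotropic. Let $Y$ be uniform on one of them and let $S=(|Y|^2-d)/\sqrt d$. For $Q$ the central limit theorem shows that $S$ converges, with all moments, to a centered Gaussian variable $Z$ of variance $\frac45$. Passing to $Q'$ amounts to conditioning on $S\leq0$, so the limit is then $-|Z|$. We have
\[
W=\Big(1+\frac{S-\E S}{\sqrt d+\E S}\Big)\frac d{(d+2)U^2}.
\]
The last factor is $1+O(1/d)$ in each fixed $L^k$, because $-d\log U$ is a standard exponential variable. Hence $\sqrt d(W-1)$ converges with all moments to $Z$ for $Q$, and to $\E|Z|-|Z|$ for $Q'$. Let $m_2>0$ and $m_3$ be the second and third moments of the limit. For $Q$ we have $m_3=0$, while for $Q'$
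\[
m_3=-\Big(\frac45\Big)^{3/2}\sqrt{\frac2\pi}\Big(\frac4\pi-1\Big)<0.
\]

Take $t=t_\pm-x/\sqrt d$ with fixed $x>0$. Theorem \ref{thm:W}(b) and the identity $\varphi^{(6)}(t)=-t\varphi^{(5)}(t)-5\varphi^{(4)}(t)$ give
\[
d^{3/2}\big(\bar f_K(t)-b_d(t)\big)\xrightarrow[d\to\infty]{}-\frac{\varphi^{(5)}(t_\pm)}{48}\,(6xm_2+t_\pm m_3).
\]
The zeros of $\varphi^{(4)}$ are simple, so $\varphi^{(5)}(t_\pm)\neq0$. For a small $x>0$ the last factor is positive for $Q$ and negative for $Q'$.
\end{proof}

\section{Reduction to the radial function}\label{sec:reduction}

From now on we write $A=K/L_K$, so that $X$ is uniform on $A$ and has identity covariance. We need two known facts. By \cite[Theorem 4.1]{KLS95},
\begin{equation}\label{eq:radii}
\sqrt{\tfrac{d+2}d}\,B\subseteq A\subseteq\sqrt{d(d+2)}\,B,\qquad\text{that is,}\quad\tfrac1d\leq W\leq d.
\end{equation}
The second fact is the KLS theorem \cite{BKL26,BK26} in its isoperimetric form (for the equivalence with the Poincar\'e inequality see \cite{M09}). There is a universal $h\in(0,1]$ such that every log-concave probability measure $\mu$ with identity covariance and every Borel set $E$ satisfy
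\begin{equation}\label{eq:KLS}
\liminf_{\eta\to0^+}\frac{\mu(E+\eta B)-\mu(E)}\eta\geq h\min\{\mu(E),1-\mu(E)\}.
\end{equation}

Our first lemma is a variant of the formula of Brehm and Voigt \cite{BV00}, with balls in place of spheres.

\begin{lemma}\label{lem:mixture}
For $d\geq2$ and $t\geq0$ we have $\bar f_K(t)=\E g_t(W)$, where $g_t(w)=w^{-1/2}b_d(t/\sqrt w)$.
\end{lemma}

\begin{proof}
The average of the indicator of $A$ over all rotations is $\int\mathbf 1_{\rho(u)B}\dd\sigma(u)$. We integrate it over a hyperplane at distance $t$ from the origin and divide by $\vol_d(A)$. This gives
\[
\bar f_K(t)=\frac{v_{d-1}\int(\rho^2-t^2)_+^{\frac{d-1}2}\dd\sigma}{v_d\int\rho^d\dd\sigma}=\frac{v_{d-1}}{v_d}\,\E\,\frac1R\Big(1-\frac{t^2}{R^2}\Big)_+^{\frac{d-1}2}.\qedhere
\]
\end{proof}

Since $g_t(1)=b_d(t)$, Theorem \ref{thm:main} compares $\E g_t(W)$ with $g_t(\E W)$. For $t=0$ this is Jensen's inequality. For $t>0$ the function $g_t$ is neither convex nor concave, so we have to show that values of $W$ far from $1$ are much rarer than moderate deviations.

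Consider the Lipschitz function
\[
F(r)=\p(|X|\leq r)=\E\min\{1,(r/R)^d\},\qquad r\geq0,
\]
and let $F(m)=\frac12$. Applying \eqref{eq:KLS} to centered balls gives $F'\geq h\min\{F,1-F\}$ almost everywhere. Hence, for $s\geq0$,
\begin{equation}\label{eq:F}
\begin{aligned}
1-F(r+s)&\leq e^{-hs}(1-F(r))&&\text{if }r\geq m,\\
F(r-s)&\leq e^{-hs}F(r)&&\text{if }s\leq r\leq m.
\end{aligned}
\end{equation}
In particular $\E(|X|-m)^2\leq2/h^2$. As $\E|X|^2=d$, we get
\begin{equation}\label{eq:median}
|m-\sqrt{d+2}|\leq3/h.
\end{equation}
Markov's inequality also gives $m\leq2\sqrt d$. We now transfer \eqref{eq:F} from $|X|$ to $R$. The lower tail is the delicate one, because for bodies close to the ball $\p(R<r)$ can be far smaller than $F(r)$.

\begin{lemma}\label{lem:tails}
Let $d\geq d_0$ and $s\geq0$. Then
\begin{align*}
\p(R>r+s)&\leq Ce^{-hs}\,\p(R>r)\qquad\text{if }r\geq m,\\
\p(R<r-s)&\leq Ce^{-hs}\,\p(R<r)\qquad\text{if }r\leq m.
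\end{align*}
\end{lemma}

\begin{proof}
We may assume $s\geq2$. The event $U\geq1-1/d$ is independent of $R$ and has probability at least $\frac12$. On this event $|X|\geq R-2$, by \eqref{eq:radii}. Since also $|X|\leq R$, for $r\geq m$ we obtain
\[
\p(R>r+s)\leq2(1-F(r+s-2))\leq2e^{-h(s-2)}(1-F(r))\leq2e^2e^{-hs}\,\p(R>r).
\]

For the second inequality we may assume $2\leq s<r\leq m$. We always have $\p(R<r-s)\leq F(r-s)$, so \eqref{eq:F} finishes the proof if $\p(R<r)\geq\frac12F(r)$. Suppose that $\p(R<r)<\frac12F(r)$. The left derivative of $F$ satisfies
\[
\frac rdF'_-(r)=\E\big[(r/R)^d\mathbf 1_{R\geq r}\big]=F(r)-\p(R<r),
\]
so $F'_-(r)/F(r)\geq\frac d{2r}\geq\frac{\sqrt d}4$. The function $\log F$ is concave by the Brunn--Minkowski inequality. Therefore
\begin{equation}\label{eq:inside}
\p(R<r-s)\leq F(r-s)\leq e^{-s\sqrt d/4}F(r).
\end{equation}

Next consider
\[
G(r)=\frac{\vol_d(rB\setminus A)}{\vol_d(A)}=\E\big((r/R)^d-1\big)_+.
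\]
The last expression shows that $G(\lambda r)\leq\lambda^dG(r)$ for $\lambda\in[0,1]$. If $R<r-s$, then $\big((r-s/2)/R\big)^d\geq(1+1/r)^d\geq2$. Hence
\begin{equation}\label{eq:outside}
\p(R<r-s)\leq G(r-s/2)\leq\Big(1-\frac s{2r}\Big)^dG(r)\leq e^{-s\sqrt d/4}G(r).
\end{equation}

It remains to bound the smaller of $F(r)$ and $G(r)$. Since $B\subseteq A$, we have $A+\eta B\subseteq(1+\eta)A$. Every point of $rB\setminus A$ lies on a ray on which $\rho<r$. Thus
\[
\vol_d\big(rB\cap((A+\eta B)\setminus A)\big)\leq\big((1+\eta)^d-1\big)\,\p(R<r)\vol_d(A).
\]
As $r\leq2\sqrt{d+2}$, rescaling shows that the uniform measure on $rB$ satisfies \eqref{eq:KLS} with $h/2$ in place of $h$. Applying this to the set $A$ and letting $\eta\to0$, we get
\[
\frac h2\min\{F(r),G(r)\}\leq d\,\p(R<r).
\]
Together with \eqref{eq:inside} and \eqref{eq:outside} this yields
\[
\p(R<r-s)\leq\frac{2d}he^{-s\sqrt d/4}\,\p(R<r)\leq e^{-hs}\,\p(R<r),
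\]
since $s\geq2$ and $d\geq d_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:W}}

Let $r_0=\sqrt{d+2}$, $D=R-r_0$ and $a=3/h$. By \eqref{eq:median} we can apply Lemma \ref{lem:tails} at $r=r_0\pm a$, which gives
\[
\p(|D|>a+s)\leq Ce^{-hs}\,\p(|D|>a),\qquad s\geq0.
\]
After integration we obtain, for every fixed $k\geq2$,
\[
\E|D|^k\leq a^{k-2}\E D^2+C_ka^k\,\p(|D|>a)\leq(1+C_k)a^{k-2}\E D^2.
\]
Since $W-1=D(R+r_0)/r_0^2$, we have
\[
\frac{|D|}{r_0}\leq|W-1|\leq\frac{2|D|}{r_0}+\frac{D^2}{r_0^2}.
\]
The left inequality gives $\E D^2\leq r_0^2\var W$, and so
\begin{equation}\label{eq:moments}
\E|D/r_0|^k\leq C'_k\,d^{1-k/2}\var W.
\end{equation}
The right inequality and \eqref{eq:moments} with $k=4,8$ prove point (a). With $k=6$ we also get
\begin{equation}\label{eq:small}
\p(W<\tfrac12)\leq\p(|D|>r_0/4)\leq Cd^{-2}\var W.
\end{equation}

We turn to point (b). For $t\leq T$, $w\in[\frac12,\frac32]$ and large $d$ we have
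\[
\log g_t(w)=\log b_d(0)-\frac12\log w+\frac{d-1}2\log\Big(1-\frac{t^2}{(d+2)w}\Big).
\]
Stirling's formula gives $b_d(0)=\varphi(0)+O(1/d)$. Hence on this interval $g_t(w)$ agrees with $w^{-1/2}\varphi(t/\sqrt w)$ up to $O_T(1/d)$, and so do the first four derivatives in $w$. The latter function solves the heat equation $\partial_w=\frac12\partial_t^2$. Therefore
\[
g_t^{(k)}(1)=2^{-k}\varphi^{(2k)}(t)+O_T(1/d),\qquad k\leq3.
\]

Let $\Pi$ be the cubic Taylor polynomial of $g_t$ at $1$. For $w\geq\frac12$ we have $|g_t(w)-\Pi(w)|\leq C_T(w-1)^4$. This follows from Taylor's theorem if $w\leq\frac32$, and from $0\leq g_t(w)\leq Cw^{-1/2}$ otherwise. For $\frac1d\leq w<\frac12$ the same bound on $g_t$ gives $|g_t(w)-\Pi(w)|\leq C_T\sqrt d$. By \eqref{eq:radii}, point (a) and \eqref{eq:small},
\[
|\E g_t(W)-\E\Pi(W)|\leq\frac{C_T}d\var W.
\]
Since $\E W=1$,
\[
\E\Pi(W)=b_d(t)+\tfrac12g_t''(1)\var W+\tfrac16g_t'''(1)\E(W-1)^3.
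\]
We substitute the values of the derivatives, noting that $\E|W-1|^3\leq C\var W$ by point (a). Lemma \ref{lem:mixture} completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}(\emph{a})}

As $K$ is not a ball, $\var W>0$. The zeros $t_\pm$ are simple, so
\begin{equation}\label{eq:simple}
|\varphi^{(4)}(t)|\geq c\min\{|t-t_-|,|t-t_+|\},\qquad t\in[0,3].
\end{equation}
Moreover, $\varphi^{(4)}(t)>0$ for nonnegative $t\notin[t_-,t_+]$. For $t\leq3$ the assertion therefore follows from \eqref{eq:expansion} with $T=3$.

Now let $3\leq t<\sqrt{d+2}$. Write $g=g_t$, $\tau=t^2/(d+2)<1$ and $q=d\tau$. The function $g$ is a positive multiple of $w^{-d/2}(w-\tau)_+^{(d-1)/2}$. For $w>\tau$ differentiation gives
\begin{equation}\label{eq:derivatives}
\frac{g'(w)}{g(w)}=\frac{q-w}{2w(w-\tau)},\qquad
\frac{g''(w)}{g(w)}=\frac{3w^2-6qw+(1+\frac2d)q^2}{4w^2(w-\tau)^2}.
\end{equation}
For $d\geq34$ we have $q\geq\frac{17}2$. If $w\leq\frac54$, the last numerator is then at least $q(q-6w)\geq q$. Thus on $(\tau,\frac54]$,
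\[
g'>0\qquad\text{and}\qquad\frac{g''}{g'}\geq\frac1{2w^2}\geq\frac14.
\]
Also $g$ is continuously differentiable and vanishes on $(0,\tau]$. So it is convex on $(0,\frac54]$, and strictly convex near $1$.

Put $\Psi(w)=g(w)-g(1)-g'(1)(w-1)$. By Lemma \ref{lem:mixture} we have to show that $\E\Psi(W)>0$. We know that $\Psi>0$ on $(0,\frac54]\setminus\{1\}$, which settles the case $\p(W>\frac98)=0$. In the remaining case we use the bounds
\[
\Psi\geq\frac{g'(1)}{512}\quad\text{on }[\tfrac98,\tfrac54],\qquad \Psi\geq-d\,g'(1)\quad\text{on }[\tfrac54,d].
\]
The first holds because $g''\geq g'(1)/4$ on $[1,\frac54]$. The second holds because $g\geq0$ and, by \eqref{eq:derivatives}, $g(1)\leq g'(1)$. For $d\geq d_0$, Lemma \ref{lem:tails} and \eqref{eq:median} give $\p(W>\frac54)\leq d^{-2}\p(W>\frac98)$. Since $W\leq d$, we conclude that
\[
\E\Psi(W)\geq g'(1)\,\p(W>\tfrac98)\Big(\frac{1-d^{-2}}{512}-\frac1d\Big)>0.
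\]
This proves point (a). \qed

\section{Proof of Theorem \ref{thm:main}(\emph{b}) and (\emph{c})}

On $(t_-,t_+)$ we have $\varphi^{(4)}<0$, so the first part of (b) follows from \eqref{eq:expansion} and \eqref{eq:simple}.

For the second part let $d\geq2$ and $\sqrt{1+2/d}\leq t\leq\sqrt3$, and keep the notation $g,\tau,q$. The formulas \eqref{eq:derivatives} remain valid, and our assumption on $t$ gives
\[
\gamma:=\frac{g'(1)}{g(1)}=\frac{dt^2-d-2}{2(d+2-t^2)}\in[0,1].
\]
The function
\[
y\mapsto\log g(e^y)=\log b_d(0)-\frac y2+\frac{d-1}2\log(1-\tau e^{-y})
\]
is strictly concave on $(\log\tau,\infty)$. Comparing it with its tangent at $0$, we get $g(w)<g(1)w^\gamma$ for all positive $w\neq1$. By Jensen's inequality,
\[
\bar f_K(t)=\E g(W)<b_d(t)\,\E W^\gamma\leq b_d(t).
\]

The inequality in (c) follows from \eqref{eq:expansion} and \eqref{eq:CK}. For the regular simplex the first inequality in \eqref{eq:CK} is an equality, so $\var W=\frac4d+O(d^{-2})$. By \eqref{eq:expansion} it attains the bound up to $O(d^{-3/2})$. \qed

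\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
For every $K$ we have
\[
\inf_\theta f_{K,\theta}(t)\leq\bar f_K(t)\leq\sup_\theta f_{K,\theta}(t),
\]
with equalities for the ball. Hence points (a) and (b) of Theorem \ref{thm:main} give the two identities and the uniqueness. By \eqref{eq:CK} and \eqref{eq:expansion}, for large $d$ and all $K$ we have $|\bar f_K(t)-b_d(t)|\leq\frac1d|\varphi^{(4)}(t)|$. This gives the upper bounds on the two differences. The lower bounds are provided by the bodies $K_d$ of Theorem \ref{thm:sharp}(a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:caps}]
Pairing $\theta$ with $-\theta$ shows that $V_K(0)=\frac12$. Therefore
\[
V_K(t)=\int_t^\infty\bar f_K(s)\dd s=\frac12-\int_0^t\bar f_K(s)\dd s.
\]
For $3\leq t<\sqrt{d+2}$ we use the first formula and Theorem \ref{thm:main}(a). For $0<t\leq3$ the second formula and \eqref{eq:expansion} give
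\[
V_K(t)-\int_t^\infty b_d(s)\dd s=\frac t8\Big((t^2-3)\varphi(t)+O(d^{-1/2})\Big)\var W.
\]
If $K$ is not a ball and $|t-\sqrt3|\geq C/\sqrt d$, the right-hand side has the sign of $t-\sqrt3$.
\end{proof}

\end{document}
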